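\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Err}{\tilde{\mathcal{E}}_\infty}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Identifiability and optimal learning rates for interaction kernels in degenerate aggregation-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

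\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a radial interaction potential from one solution of an aggregation-diffusion equation with porous medium diffusion of exponent $m>1$. The force is seen only on the compact support of the solution, so Fourier deconvolution is not available. For solutions supported on an interval, and for radial solutions supported on a ball in any dimension, we give a necessary and sufficient condition for the kernel to be determined at all distances present in the data: no complex zero of the Laplace transform of the density may stay at rest. The condition holds for generic potentials whatever the initial datum, and for all potentials if the initial datum is a uniform ball. In one dimension, under a generic non-degeneracy condition, we obtain an exact inversion formula, Lipschitz stability in a weak norm, and the minimax rate. For large $s$, a kernel in $H^s$ can be learned from $N$ noisy mesh values with error $N^{-s/(2s+3+2m/(m-1))}$, and no faster.
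\end{abstract}

\section{Introduction}

This work concerns the recovery of the interaction potential $W$ in the gradient flow equation
\begin{equation}\label{pde}
\partial_t\rho=\nabla\cdot\big[\rho\nabla(H'(\rho)+V+W*\rho)\big],\qquad H(\rho)=\frac{\kappa\rho^m}{m-1},\qquad x\in\R^d,\ t\in[0,T],
\end{equation}
from a single observed solution. Here $\rho$ is a probability density, the constants $m>1$, $\kappa>0$ and the confinement potential $V$ are known, and $W$ is radial.

Equation \eqref{pde} describes swarms and cell populations in which crowding opposes long-range attraction \cite{TBL,CCY}. One reason for taking $m>1$ is that the population then keeps a compact support with a sharp edge, the free boundary \cite{Vaz}.

Carrillo, Estrada-Rodriguez, Mikol\'as and Tang \cite{CEMT} asked whether the interaction rules can be inferred from observations of $\rho$. Building on \cite{LL1}, they minimize a quadratic error functional over sparse combinations of a dictionary, and they prove that this functional controls the Wasserstein distance between the observed and the learned solution. A small error therefore means that the data are reproduced. Two questions remain. Does reproducing the data force the kernel to be correct? And how accurately can the kernel be learned from noisy data? The coefficient bound in \cite{CEMT} presupposes that the active elements of the dictionary have been found and give a well-conditioned matrix, and the bound given there for the effect of noise grows when the mesh is refined.

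The difficulty is that the equation involves the force $\nabla W*\rho$ only on the support of $\rho$. If the support is a ball of radius $R$, we must recover a function on a ball of radius $2R$ from its convolution on a ball of radius $R$. For one radial density this problem has an infinite-dimensional null space. Uniqueness has to come from the motion.

Our first contribution is an exact criterion (Theorem \ref{thm:id}). For solutions supported on an interval, and for radial solutions supported on a ball, the kernel is determined at all observed distances if and only if the Laplace transforms of the densities have no persistent zero in the sense of \eqref{Z}. No regularity of the free boundary is needed, and $T$ may be arbitrarily small. The criterion holds for generic $W$, whatever the initial datum. It holds for every $W$ if the initial datum is a uniform ball.

Our second contribution is quantitative and one-dimensional. When the length of the support changes and a generic condition on the zeros holds, we construct test functions for which the weak form of \eqref{pde} returns any smooth average of the kernel $\phi=W'$ exactly (Theorem \ref{thm:inv}). This gives a converse to the stability estimates of \cite{CEMT}. We then determine the minimax rate for learning $\phi\in H^s$, with $s$ large, from $N$ noisy values of $\rho$ on a uniform mesh (Theorem \ref{thm:rate}). It is
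\[
N^{-\frac{s}{2s+3+2m/(m-1)}} ,
\]
that is, $N^{-s/(2s+7)}$ for $m=2$. The exponent comes from the free boundary. The density vanishes there like the power $1/(m-1)$ of the distance, so convolution with it smooths by only $m/(m-1)$ derivatives, at all times.

Earlier results mostly concern linear diffusion or positive densities. Lang and Lu \cite{LL2} reduce uniqueness to the strict positivity of an integral operator built from the data, and show that there is no coercivity in $L^2$. On the torus, identifiability can be read from the Fourier coefficients of the density \cite{HOY}. Nickl, Pavliotis and Ray \cite{NPR} obtain polynomial rates there, in the statistical model closest to ours, from an initial datum with slowly decaying Fourier coefficients and observations near $t=0$; see also \cite{CN,AOS}, and \cite{ABPPZ} for particle data. These rates rest on division by the Fourier transform of the density, which requires the force on the whole space. To our knowledge, neither an explicit uniqueness criterion nor a nonparametric rate was available for solutions of \eqref{pde} with a free boundary.

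We borrow several ideas from harmonic analysis. The uniqueness theorem is related to the continuous resultant of Gohberg and Heinig \cite{GH} and to the local two-radii theorems \cite{BG,Vol} at the critical radius, with $\rho$ and $\partial_t\rho$ as the two convolutors. Its proof uses a radial form of the Carleman transform of a mean-periodic function \cite{Kah}, which turns out to be conserved by the flow, and ends with an argument from inverse spectral theory \cite{Sim}. The inversion formula solves a B\'ezout equation by the $\bar\partial$ method \cite{Hor}, in the spirit of \cite{BGY}. What has to be added is that the solution vanishes at the free boundary at the same order as the density.

The paper is organized as follows. Section \ref{sec:setup} sets up the problem. Section \ref{sec:id} treats identifiability, Section \ref{sec:stab} stability, and Section \ref{sec:noise} noisy data. Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

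\section{The inverse problem}\label{sec:setup}

\subsection{Notation}
We write $\rho_t=\rho(t,\cdot)$, $b=\nabla V+\nabla W*\rho$, $B_R=\{|x|<R\}$ and
\[
\alpha=\frac1{m-1},\qquad \gamma=\alpha+1=\frac m{m-1}.
\]
For $z\in\C$, $j_z(x)$ is the average of $e^{z\,\mathbf e\cdot x}$ over unit vectors $\mathbf e$. It is the radial solution of $\Delta j_z=z^2j_z$ with $j_z(0)=1$. If $d=1$, radial means even, and we put $\widehat u(z)=\int e^{zx}u(x)\dd x$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

Potentials are real and belong to $\mathcal W^{2,\infty}_{\rm loc}(\R^d)$. A \emph{solution} is a bounded curve of probability densities $\rho\in C([0,T];L^1)$, supported in a fixed compact set, such that
\begin{equation}\label{weak}
\frac{\mathrm d}{\mathrm dt}\int u\rho_t=\int\big(\kappa\rho_t^m\Delta u-\rho_t\,b\cdot\nabla u\big)\qquad\text{for all }u\in\mathcal W^{2,\infty}_{\rm loc}.
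\end{equation}
Thus $\partial_t\rho_t\in H^{-2}$ is defined for every $t$ and is supported in $\supp\rho_t$. We include in the definition the two standard estimates obtained by multiplying \eqref{pde} by powers of $\rho$,
\begin{equation}\label{energy}
\|\rho_t\|_\infty\le\|\rho_0\|_\infty+Ct,\qquad \int\rho_t^m+c\int_0^t\!\!\int|\nabla\rho^{m-1/2}|^2\le\int\rho_0^m+Ct .
\end{equation}
They are used only in Corollary \ref{cor:id}(c).

\subsection{The error functional}
The functional of \cite{LL1,CEMT} is
\[
\Err(\Psi)=\frac1T\int_0^T\!\!\int|\nabla(\Psi-W)*\rho_t|^2\rho_t\dd x\dd t .
\]
The curve $\rho$ also solves \eqref{pde} with the potential $\Psi$ if and only if $\Err(\Psi)=0$. To see this, subtract the two equations and take $u=(\Psi-W)*\rho_t$ in \eqref{weak}. By continuity, $\Err(\Psi)=0$ means that $U=\Psi-W$ satisfies
\begin{equation}\label{null}
\nabla U*\rho_t=0\quad\text{on }\supp\rho_t,\quad\text{for all }t\in[0,T].
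\end{equation}
Let $L(t)$ be the diameter of $\supp\rho_t$ and $L_{\max}=\sup_tL(t)$. The values of $W$ outside $B_{L_{\max}}$ do not enter the equation. We therefore say that $\rho$ \emph{identifies} $W$ if every radial $\Psi$ with $\Err(\Psi)=0$ satisfies $\nabla\Psi=\nabla W$ on $B_{L_{\max}}$.

\section{Identifiability from one trajectory}\label{sec:id}

\begin{assumption}\label{ass:ball}
For every $t$, the support of $\rho_t$ is a closed ball (an interval if $d=1$), with centre $x_c(t)$ and radius $R(t)=L(t)/2$. If $d\ge2$, then $\rho_t$ is radial.
\end{assumption}

This is a condition on the observed data. For $d=1$ and smooth potentials, it holds if $\rho_0$ is supported on an interval and $\rho_0^{m-1}$ is bounded below by a multiple of the distance to its ends \cite[Theorem 1.5]{Zh}. Define the set of \emph{persistent zeros}
\begin{equation}\label{Z}
\cZ=\Big\{z\in\C:\ \int e^{z\,\mathbf e\cdot x}\rho_t(x)\dd x=0\ \text{ for all }t\in[0,T]\text{ and all unit vectors }\mathbf e\Big\}.
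\end{equation}

\begin{theorem}\label{thm:id}
A solution satisfying Assumption \ref{ass:ball} identifies $W$ if and only if $\cZ=\emptyset$.
\end{theorem}

The proof is in Appendix \ref{app:id}. The criterion can be checked in the following cases.

\begin{corollary}\label{cor:id}
Let $T>0$ and let $\rho$ be a solution satisfying Assumption \ref{ass:ball}.
\begin{itemize}
\item[(a)] If $\rho$ is radial and stationary, the radial solutions of \eqref{null} on $B_{L_{\max}}$ form an infinite-dimensional space.
\item[(b)] There are countably many nonzero linear functionals $\mathcal F_k$ on radial potentials and numbers $c_k$, depending only on $\rho_0,V,m,\kappa$, such that $\rho$ identifies $W$ whenever $\mathcal F_k(W)\ne c_k$ for all $k$.
\item[(c)] If $\rho_0$ is the uniform density on a ball, then $\rho$ identifies $W$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) As a function of $z^2$, $\int j_z\rho$ is entire, of order at most $1/2$, and not a polynomial. So it has infinitely many zeros, and $j_z*\rho\equiv0$ for each of them.

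(b) Let $e_z(x)=e^{zx}$ if $d=1$ and $e_z=j_z$ if $d\ge2$. Any $z\in\cZ$ is one of the countably many zeros of $\int e_z\rho_0$, so $z\neq0$. By \eqref{weak} at $t=0$ it also satisfies
\[
\mathcal F_z(W):=\int\rho_0\nabla e_z\cdot(\nabla W*\rho_0)=\int\big(\kappa z^2\rho_0^me_z-\rho_0\nabla V\cdot\nabla e_z\big).
\]
It remains to see that $\mathcal F_z\neq0$. If $d\ge2$, $\mathcal F_z$ is the radial distribution $-\rho_0*\nabla\cdot(\rho_0\nabla j_z)$. Both factors have compact support and are nonzero (test the second with $\overline{j_z}$), so their convolution is nonzero. If $d=1$,
\[
\mathcal F_z(W)=z\int_0^\infty W'(r)(1-e^{-zr})\int e^{zx}\rho_0(x)\rho_0(x-r)\dd x\dd r .
\]
For $r$ close to $L(0)$, the inner integral runs over a short interval on which $e^{zx}$ is almost constant. It is therefore nonzero for a set of $r$ of positive measure.

(c) See Appendix \ref{app:ball}.
\end{proof}

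\begin{remark}
The exceptional set in (b) is a countable union of proper closed affine subspaces. Only the true potential has to avoid it; the competitor $\Psi$ is arbitrary. If $\cZ=\emptyset$, the regression matrix of \cite{CEMT} is positive definite for every dictionary whose gradients are linearly independent on $B_{L_{\max}}$, so sparsity is not needed for uniqueness. By (a), some prior restriction is needed for a radial steady state, as in Example 4 of \cite{CEMT}.
\end{remark}

\section{Stability estimates}\label{sec:stab}

From now on $d=1$, $\phi=W'$ is the odd interaction kernel, and $x_\pm=x_c\pm R$ are the two fronts. We assume that $V'$ is bounded together with all its derivatives; only its values on a bounded set matter.

\subsection{Solutions with regular fronts}
Let $\omega(y)=1-y^2$, and let $\varpi=c_\alpha\omega^\alpha$ be the corresponding probability density on $[-1,1]$. We write $\rho_t$ as the push-forward of $\varpi$ by an increasing map $X(t,\cdot)$, so that $\rho_t(X)=\varpi/\partial_yX$. In these Lagrangian coordinates, with $\kappa'=\kappa c_\alpha^{m-1}$, equation \eqref{pde} reads
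\begin{equation}\label{lag}
\cN(X,\phi):=\partial_tX+\kappa'\omega^{-\alpha}\partial_y\big(\omega^\gamma(\partial_yX)^{-m}\big)+V'(X)+\int\phi\big(X-X(t,y')\big)\varpi(y')\dd y'=0 .
\end{equation}
Smooth initial maps $X_0$ with $X_0'>0$ correspond to pressures $\rho_0^{m-1}$ that are smooth on a closed interval, positive inside, and vanish with nonzero slope at its ends.

\begin{proposition}\label{prop:reg}
For every $k\geq 2$ there is $k'$ with the following property. If $\|\phi\|_{C^{k'}}+\|X_0\|_{C^{k'}}\le C_0$ and $X_0'\ge1/C_0$, then \eqref{lag} has a solution on $[0,T]\times[-1,1]$ with $X(0)=X_0$, $\|X\|_{C^k}\le C$ and $\partial_yX\ge1/C$, where $C=C(k,C_0,T,V,m,\kappa)$. For every $\tilde X\in C^2$ with $\partial_y\tilde X>0$,
\begin{equation}\label{forward}
\sup_t\|X-\tilde X\|_{L^2(\varpi)}\le C\big(\|X_0-\tilde X(0)\|_\infty+\|\cN(\tilde X,\phi)\|_\infty\big).
\end{equation}
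\end{proposition}

Estimate \eqref{forward} is a Lagrangian form of the Wasserstein estimate in \cite{CEMT}. Uniqueness of weak solutions, and spatial smoothness up to the fronts for $C^\infty$ potentials, can be found in \cite{Zh}. We need smoothness in time as well, uniformly over kernels of finite regularity, so we give a proof in Appendix \ref{app:reg}.

We treat both the kernel and the initial datum as unknown. Fix $\theta_*=(\phi_*,X_{0*})$ of class $C^\infty$, with $\phi_*$ odd and bounded together with its derivatives, and $X_{0*}'>0$. For an integer $s$ and a small $r_0>0$, let
\[
\Theta=\big\{\theta=(\phi,X_0):\ \phi\text{ odd},\ \|\phi-\phi_*\|_{H^s(\R)}+\|X_0-X_{0*}\|_{H^s(-1,1)}\le r_0\big\}.
\]
Choose $D$ so that the solutions $\rho^\theta$, $\theta\in\Theta$, are supported in $(-D,D)$, and put $\Omega_T=[0,T]\times[-D,D]$.

\begin{assumption}\label{ass:nd}
For the solution $\rho^{\theta_*}$ there is a time $t_0\in[0,T]$ at which $L'(t_0)\ne0$ and the entire functions $\widehat{\rho_t}$ and $\partial_t\widehat{\rho_t}$ have no common zero. We write $L_0=L(t_0)$.
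\end{assumption}

\begin{remark}
For every $X_{0*}$, the assumption holds with $t_0=0$ for all $\phi_*$ outside countably many proper closed affine subspaces. For the zeros this is the proof of Corollary \ref{cor:id}(b). Moreover $L'(0)$ is affine in $\phi$, and its linear part $(\phi*\rho_0)(x_-)-(\phi*\rho_0)(x_+)$ is nonzero for $\phi(r)=r$. For an explicit example, take $V=0$, a kernel that is linear on the observed range, and a non-stationary Barenblatt profile. Then $\widehat{\rho_t}(z)=\widehat\varpi(R(t)z)$, and $\widehat\varpi$ is a normalized Bessel function with simple zeros, so every $t_0$ works.
\end{remark}

\subsection{An inversion formula}

\begin{theorem}\label{thm:inv}
There are integers $p$ and $s_0$, depending only on $m$, with the following property. Let Assumption \ref{ass:nd} hold, let $s\ge s_0$ and $0<\ell<L_0$, and let $r_0$ be small enough. For every $\theta\in\Theta$ and $\psi\in C_c^p(-\ell,\ell)$ there is a test function $\Phi$ on $\Omega_T$, vanishing near $t=0$ and $t=T$, such that
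\[
\|\partial_t\Phi\|_\infty+\|\partial_x\Phi\|_\infty+\|\partial_x^2\Phi\|_\infty\le C\|\psi\|_{C^p}
\]
and, with $\rho=\rho^\theta$,
\begin{equation}\label{repro}
\int f\psi=\iint\rho\,(f*\rho)\,\partial_x\Phi\dd x\dd t\qquad\text{for every continuous }f .
\end{equation}
The constant $C$ does not depend on $\theta$, and $\Phi$ is computed from $\rho$ and $\psi$ alone.
\end{theorem}

The proof is in Appendix \ref{app:inv}. Taking $f=\phi$ and using the equation, we obtain the kernel from the data:
\[
\int\phi\,\psi=\iint\big(\rho\,\partial_t\Phi+\kappa\rho^m\partial_x^2\Phi-\rho V'\partial_x\Phi\big)\dd x\dd t .
\]

\begin{corollary}\label{cor:stab}
In the setting of Theorem \ref{thm:inv}, every potential $\Psi$ satisfies
\[
\Big|\int(\Psi'-\phi)\psi\Big|\le C\|\psi\|_{C^p}\,\Err(\Psi)^{1/2}.
\]
If $\tilde\rho$ is any solution supported in $[-D,D]$, with bounded kernel $\tilde\phi$, and $\delta=\|\tilde\rho-\rho\|_{L^1(\Omega_T)}$, then
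\begin{equation}\label{lip}
\Big|\int(\tilde\phi-\phi)\psi\Big|\le C(1+\|\tilde\phi\|_\infty)\|\psi\|_{C^p}\,\delta .
\end{equation}
If $\tilde\rho$ also comes from $\Theta$, then on compact subsets of $(-\ell,\ell)$
\begin{equation}\label{holder}
\|\tilde\phi-\phi\|_{L^2}\lesssim\delta^{s/(s+p+1)},\qquad\|\tilde\phi-\phi\|_{L^\infty}\lesssim\delta^{1/2}.
\end{equation}
\end{corollary}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality in \eqref{repro}. Next let $f=\tilde\phi-\phi$ and $v=\tilde\rho-\rho$. Subtracting the two weak formulations gives, for every test function $\Phi$ vanishing near $t=0,T$,
\begin{equation}\label{diff}
\begin{aligned}
\iint\rho(f*\rho)\partial_x\Phi=\iint\Big[&v\big(\partial_t\Phi-(V'+\tilde\phi*\tilde\rho)\partial_x\Phi\big)\\
&+\kappa(\tilde\rho^m-\rho^m)\partial_x^2\Phi-\rho(\tilde\phi*v)\partial_x\Phi\Big].
\end{aligned}
\end{equation}
With \eqref{repro} this proves \eqref{lip}. For $\chi\in C_c^\infty(-\ell,\ell)$ we get $\|\chi f\|_{H^{-p-1}}\lesssim\delta$. Interpolation with $\|\chi f\|_{H^s}\lesssim1$ gives \eqref{holder}, if $s_0\ge p+3$.
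\end{proof}

\section{Error bounds for noisy data}\label{sec:noise}

As in \cite{CEMT}, we observe the density on a uniform mesh with additive Gaussian noise:
\[
Y_{ij}=\rho^\theta(t_i,x_j)+\epsilon_{ij},\qquad(t_i,x_j)=\big(ih,(j+\vartheta)h\big)\in\Omega_T .
\]
The $\epsilon_{ij}$ are independent and centred, with fixed variance $\sigma^2>0$. The number of observations is $N\asymp h^{-2}$. The offset $\vartheta$ is known, independent of the noise, and uniformly distributed on $[0,1)$. It is random only to prevent an accidental alignment of the mesh with the fronts in the lower bound.

\begin{theorem}\label{thm:rate}
For every $m>1$ there is $s_0(m)$ with the following property. Let Assumption \ref{ass:nd} hold, let $s\ge s_0$, let $I=[r_1,r_2]$ with $0<r_1<r_2<L_0$, and fix a sufficiently small $r_0$.
\begin{itemize}
\item[(a)] There are estimators $\phi_N$ such that, for every value of $\vartheta$ and all large $N$,
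\[
\sup_{\theta\in\Theta}\ \E_\theta\|\phi_N-\phi\|_{L^2(I)}^2\le C\,N^{-\frac{2s}{2s+3+2\gamma}} .
\]
\item[(b)] If $r_1<\min_tL(t)$ for the solution $\rho^{\theta_*}$, then for all large $N$ every estimator satisfies
\[
\sup_{\theta\in\Theta}\ \E_\theta\|\phi_N-\phi\|_{L^2(I)}^2\ge c\,N^{-\frac{2s}{2s+3+2\gamma}} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:noise}. The estimator has two stages, as in Le Cam's one-step method. Half of the data give a first fit. The other half correct its Fourier coefficients through the weak form of the equation, with test functions that travel with the left front. In this frame the right front moves, and its singularity is averaged out.

\begin{remark}
The rate is that of a linear inverse problem with smoothing of order $\gamma+1$. An oscillation of $\phi$ at frequency $\xi$ is damped by $|\xi|^{-\gamma}$ in the force, and by one more factor $|\xi|^{-1}$ in the density. The order $\gamma+1$ decreases to $2$ as $m\to\infty$ and diverges in the limit $m\to1$ of linear diffusion.
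\end{remark}

\section{Conclusion and future work}\label{sec:concl}

For data supported on an interval or a ball, we have characterized the trajectories of \eqref{pde} that determine the kernel. In one dimension we have found the optimal rate of recovery, for every $m>1$.

Several cases are not covered. We do not treat disconnected supports, or non-radial densities in dimension $d\ge2$. The rate is proved only for $d=1$, for large $s$, in a fixed neighbourhood of a non-degenerate parameter, and away from the distances $0$ and $L_0$. For radial solutions we expect $\gamma$ to be replaced by $\alpha+(d+1)/2$. Finally, the first stage of our estimator is a search over a net, and it would be useful to replace it by a practical method such as that of \cite{CEMT}.

\appendix

\section{Proofs of the identifiability results}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

If $z\in\cZ$, then $z\ne0$ and $j_z*\rho_t\equiv0$ for all $t$. The real and imaginary parts of $j_z$ solve \eqref{null}, and one of them is not constant near the origin. So $\rho$ does not identify $W$.

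For the converse, let $U$ be a radial solution of \eqref{null} and put $F=\mathbf 1_{B_{L_{\max}}}\Delta U$. Then $F$ is bounded and radial, and $F*\rho_t=0$ on $\supp\rho_t$. The supports are convex and $\rho$ is continuous in $L^1$, so a compact subset of the interior of $\supp\rho_t$ lies in $\supp\rho_\tau$ for $\tau$ near $t$. Hence also $F*\partial_t\rho_t=0$ in the interior of $\supp\rho_t$.

Let $w_z\in\mathcal W^{2,\infty}_{\rm loc}$ be the radial solution of $(\Delta-z^2)w_z=F$ with $w_z(0)=0$. In terms of the positive operator $\mathcal Iu(r)=\int_0^r\tau^{1-d}\int_0^\tau u(r')r'^{\,d-1}\dd r'\dd\tau$, we have $w_z=\sum_{k\ge0}z^{2k}\mathcal I^{k+1}F$ and $j_z=\sum_{k\geq0} z^{2k}\mathcal I^k1$. Thus $w_z$ is entire in $z$, and
\begin{equation}\label{wz}
|w_z|\le\|F\|_\infty\,\frac{j_{|z|}}{|z|^2},\qquad|w_{i\xi}(x)|\le\|F\|_\infty\frac{|x|}{|\xi|}\quad(\xi\in\R\setminus\{0\}).
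\end{equation}
The second bound holds because $(w'^2+\xi^2w^2)'\le2|F||w'|$ for $w=w_{i\xi}$. For $z>0$, let $E_z$ be the decaying fundamental solution of $z^2-\Delta$.

\begin{lemma}\label{lem:wr}
Let $\mu\in L^2$ be a probability density and $\nu\in H^{-2}$, both supported in $\overline{B_R}$. If $F*\mu=F*\nu=0$ in $B_R$, then
\[
\langle\nu,w_z\rangle\langle\mu,j_z\rangle=\langle\mu,w_z\rangle\langle\nu,j_z\rangle\qquad\text{for all }z>0 .
\]
\end{lemma}

\begin{proof}
After averaging over $O(d)$ we may assume that $\mu$ and $\nu$ are radial. Let $\lambda=\langle\mu,j_z\rangle\nu-\langle\nu,j_z\rangle\mu$, so that $\langle\lambda,j_z\rangle=0$. The function $u=-E_z*\lambda\in L^2$ solves $(\Delta-z^2)u=\lambda$. For $|x|>R$, the radial part of $E_z(x-\cdot)$ near $\overline{B_R}$ is $E_z(x)j_z$. Hence $u$ vanishes outside $\overline{B_R}$.

The function $F*u$ is radial and $(\Delta-z^2)(F*u)=F*\lambda=0$ in $B_R$. So $F*u=c\,j_z$ in $B_R$, with $c=\int Fu=\langle\lambda,w_z\rangle$. Finally,
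\[
c\,\langle\mu,j_z\rangle=\int\mu\,(F*u)=\int u\,(F*\mu)=0 .
\]
Since $\langle\mu,j_z\rangle>0$, we get $\langle\lambda,w_z\rangle=0$, which is the claim.
\end{proof}

\emph{Step 1: a conserved quantity.} For $z>0$, consider the $C^1$ function
\[
M_z(t,x)=\frac{(w_z*\rho_t)(x)}{(j_z*\rho_t)(x)} .
\]
Its numerator and denominator solve $\Delta u=z^2u$ inside $\supp\rho_t$, and they are proportional there. For $d\ge2$ this holds because both are radial. For $d=1$, Lemma \ref{lem:wr}, centred at $x_c(t)$, with $\mu=\rho_t$ and $\nu=\partial_x\rho_t$, shows that their Wronskian vanishes. So $M_z(t,\cdot)$ has a constant value $M_z(t)$ on $\supp\rho_t$.

The lemma with $\nu=\partial_t\rho_t$ gives $(\partial_tM_z)(t,x_c(t))=0$. For $\tau$ near $t$ we have $M_z(\tau)=M_z(\tau,x_c(t))$. Hence $M_z(t)$ has zero derivative at every $t$, and we denote its value by $M(z)$. By analytic continuation, $M$ is meromorphic in $\C$ and
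\begin{equation}\label{cons}
w_z*\rho_t=M(z)\,j_z*\rho_t\quad\text{on }\supp\rho_t,\quad\text{for all }t .
\end{equation}

\emph{Step 2: $M$ vanishes if $\cZ=\emptyset$.} At a pole $z$ of $M$, \eqref{cons} gives $j_z*\rho_t=0$ on $\supp\rho_t$ for all $t$, and in particular $z\neq0$. This implies $z\in\cZ$. For $d\ge2$, evaluate at the origin. For $d=1$, use $2j_z*\rho_t=e^{zx}\widehat{\rho_t}(-z)+e^{-zx}\widehat{\rho_t}(z)$. So $M$ is entire.

Fix $t$ and translate so that $x_c(t)=0$. Then $M(z)=\langle\rho_t,w_z\rangle/\langle\rho_t,j_z\rangle$. By \eqref{wz}, numerator and denominator have exponential type and are bounded on the imaginary axis. Hence $M$ is a quotient of bounded analytic functions in each half-plane $\pm\re z>0$. Krein's theorem \cite[Chapter 6]{RR} states that a nonzero entire function with this property has exponential type $\max_\pm\limsup_{x\to+\infty}x^{-1}\log|M(\pm x)|$. By \eqref{wz}, $|M(z)|\le\|F\|_\infty/z^2$ for real $z$, so the type is zero. An entire function of type zero that is bounded on a line is constant. Thus $M\equiv0$.

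\emph{Step 3: $F$ vanishes.} Keep $t$ fixed and write $R=R(t)$. For $z>0$ we have $w_z=\big(\int FE_z\big)j_z-E_z*F$, since both sides are radial, solve the same equation and vanish at $0$. So $\langle\rho_t,w_z\rangle=0$ gives
\[
\langle\rho_t,j_z\rangle\int FE_z=\int E_z\,(F*\rho_t).
\]
Let $\varepsilon>0$ and $z\to+\infty$. The right side is $O(e^{-(R-\varepsilon)z})$, because $F*\rho_t$ is bounded and vanishes on $B_R$. Also $\langle\rho_t,j_z\rangle\gtrsim e^{(R-\varepsilon)z}$. Therefore $\int FE_z=O(e^{-2(R-\varepsilon)z})$.

For $d=1$, $z\int FE_z=\int_0^\infty e^{-zr}F(r)\dd r$. For $d\ge2$, the formula $E_z(r)=c_dz^{d-2}\int_1^\infty e^{-zr\tau}(\tau^2-1)^{(d-3)/2}\dd\tau$ gives
\[
\int FE_z=c_d'\,z^{d-2}\int_0^\infty e^{-z\tau}\int_0^\tau F(r)(\tau^2-r^2)^{(d-3)/2}r\dd r\dd\tau .
\]
A function of polynomial growth whose Laplace transform is $O(e^{-az})$ as $z\to+\infty$ vanishes on $(0,a)$; see \cite[Appendix 2]{Sim}. Since Abel's integral equation has a unique solution, $F=0$ on $B_{2R(t)}$ in every dimension. As $t$ was arbitrary, $U$ is radial and harmonic on $B_{L_{\max}}$, hence constant. \qed

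\subsection{Proof of Corollary \ref{cor:id}(c)}\label{app:ball}

After a translation, $\rho_0=a\mathbf 1_{B_R}$. Suppose $z\in\cZ$. Then $\int_{B_R}j_z=0$, so the radial derivative of $j_z$ vanishes at $R$, and therefore $j_z(R)\ne0$. Put
\[
q_t=\rho_t^m-a^{m-1}\rho_t,\qquad\mathcal D(t)=\int_0^t\!\!\int|\nabla\rho^{m-1/2}|^2 .
\]
Since $\int j_z\rho_t\equiv0$, \eqref{weak} gives $\kappa z^2\int j_zq_t=\int\rho_t\,b\cdot\nabla j_z$. The right side vanishes at $t=0$, because $q_0=0$. It is a Lipschitz function of $\rho_t$ for the $1$-Wasserstein distance, and the distance from $\rho_t$ to $\rho_0$ is at most $\int_0^t\!\int|\kappa\nabla\rho^m+\rho b|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{qj}
\Big|\int j_zq_t\Big|\lesssim t+(t\mathcal D(t))^{1/2}.
\end{equation}
Choose a smooth $\chi$ with $0\le\chi\le1$ that vanishes near $\partial B_R$ and equals $1$ wherever $\re(j_z/j_z(R))\le1/2$. Apply \eqref{weak} to $\chi\mathbf 1_{B_R}$ and $\chi\mathbf 1_{B_R^c}$, and use $0\le\rho_t\le a+Ct$. This gives $\int\chi|\rho_t-\rho_0|\lesssim t$, and so $\int\chi|q_t|\lesssim t$. Also $q_t\le Ct$. It follows that $\int|q_t|\lesssim t+|\int j_zq_t|$.

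Now $\int(\rho_0^m-\rho_t^m)=-\int q_t$, so \eqref{energy} and \eqref{qj} give $\mathcal D(t)\lesssim t+(t\mathcal D(t))^{1/2}$. Hence $\mathcal D(t)\lesssim t$, and $\rho_t^{m-1/2}$ is bounded in $H^1$ along a sequence $t\to0$. This implies $\mathbf 1_{B_R}\in H^1$, which is false. So $\cZ=\emptyset$. \qed

\section{Proofs of the stability estimates}

\subsection{Proof of Proposition \ref{prop:reg}}\label{app:reg}

Multiply $\cN(X,\phi)-\cN(\tilde X,\phi)$ by $(X-\tilde X)\varpi$ and integrate. After an integration by parts the diffusion term is nonnegative, because $u\mapsto-u^{-m}$ is increasing. The drift terms are Lipschitz in $L^2(\varpi)$. Gr\"onwall's inequality gives \eqref{forward}, and with it uniqueness.

For existence it suffices, by approximation, to treat $C^\infty$ data with bounds that involve finitely many derivatives. Let $g=(\partial_yX)^{-m}$ and $n=2\gamma+2$. Equation \eqref{lag} is equivalent to its derivative in $y$,
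\begin{equation}\label{geq}
\begin{gathered}
\partial_tg=a(g)\mathcal Lg+G,\qquad\mathcal L=\omega\partial_y^2-ny\partial_y,\\
a(g)=m\kappa'g^{1+1/m},\qquad G=\big(m\,\partial_xb(t,X)-2\gamma a(g)\big)g,
\end{gathered}
\end{equation}
together with its mean, $\frac{\mathrm d}{\mathrm dt}\int X\varpi=-\int b(t,X)\varpi$. The spatial derivatives of $b$ are bounded a priori.

\emph{Local existence.} With $y=\cos\tau$ we have $\mathcal L=\partial_\tau^2-(n-1)y\partial_y$. Replace $-y\partial_yg$ in this expression by $[g((1-\varepsilon)y)-g(y)]/\varepsilon$. We obtain a quasilinear parabolic equation for even functions on the circle, with nonlocal terms of order zero. By Schauder theory it has a smooth local solution, which continues as long as $1/g$ and the $C^3$ norm of $g$ are bounded. A smooth even function of $\tau$ is a smooth function of $y\in[-1,1]$.

The maximum principle bounds $g$ from above, and then from below, on $[0,T]$. The derivative $g_j=\partial_y^jg$ satisfies
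\[
\partial_tg_j=a\omega\,\partial_y^2g_j+\big(j\partial_y(a\omega)-ay\big)\partial_yg_j+(n-1)a\,\frac{(1-\varepsilon)^jg_j((1-\varepsilon)y)-g_j(y)}\varepsilon+\mathcal R_j .
\]
By the Leibniz rule, uniformly in $\varepsilon$, $|\mathcal R_j|\le C(\|g\|_{C^2})$ for $j\le2$, and $|\mathcal R_j|\le C(\|g\|_{C^{j-1}})(1+\|g_j\|_\infty)$ for $j\ge3$. At a maximum of $|g_j|$, the other three terms on the right do not increase $|g_j|$. This includes $y=\pm1$, where $\omega=0$ and the first order coefficient is $\mp(2j+1)a$. Hence all derivatives are bounded uniformly in $\varepsilon$ on an interval $[0,t_1]$ determined by the bounds on $g$ and by $\|g(0)\|_{C^2}$.

Letting $\varepsilon\to0$ gives a solution of \eqref{lag}, whose time derivatives are bounded through the equation. The same argument applies to \eqref{geq} itself. It remains to bound $\|g\|_{C^2}$ up to time $T$.

\emph{Global bound.} Regard $g$ as a function on the sphere $\mathbb S^2$ with polar angle $\tau$. The eigenvalues of its Hessian are $\partial_\tau^2g$ and $\cot\tau\,\partial_\tau g$, and $\mathcal Lg=\partial_\tau^2g+(n-1)\cot\tau\,\partial_\tau g$. So $a(g)\mathcal L$ is uniformly elliptic with bounded measurable coefficients. By the Krylov--Safonov estimate \cite{KS}, there is $c>0$ such that a solution of $\partial_tu-a(g)\mathcal Lu=f$ in a backward parabolic cylinder of radius $r\le1$ has oscillation at most $C\lambda^{c}(\|u\|_\infty+r^2\|f\|_\infty)$ in the cylinder of radius $\lambda r$. In particular $g$ is uniformly H\"older continuous in time.

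Let $w=\partial_tg$. Integrating $\partial_y(\omega^{\gamma+1}\partial_yg)=\omega^\gamma\mathcal Lg$ from the nearest endpoint gives
\[
|g_1|+|\omega g_2|+|\partial_tX|\lesssim1+\|w\|_\infty .
\]
Differentiating \eqref{geq} in time then gives $|\partial_tw-a(g)\mathcal Lw|\lesssim(1+\|w\|_\infty)^2$. Suppose that $|w|$ first reaches a large value $S$ at $(t,y)$; necessarily $t>t_1$. The oscillation estimate with $r=S^{-1/2}$ shows that $|w(\cdot,y)|\ge S/2$ on $[t-c'/S,t]$, with $c'>0$ independent of $S$. So $g(\cdot,y)$ changes by at least $c'/2$ on this interval. For large $S$ this contradicts its H\"older continuity.

Thus $w$, $g_1$ and $\omega g_2$ are bounded. The only term of $\mathcal R_2$ that is quadratic in $g_2$ is $a'(g)\omega g_2^2$. Hence $|\mathcal R_2|\lesssim1+\|g_2\|_\infty$, and $g_2$ is bounded on $[0,T]$. \qed

\subsection{Auxiliary estimates}\label{app:aux}

From here on, \emph{smooth} means bounded in $C^k$ uniformly in $\theta\in\Theta$, where $k$ is large and depends only on $m$. Proposition \ref{prop:reg} provides this for $s\ge s_0(m)$. We record four consequences.

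(i) If $\|Z\|_{C^k[-1,1]}\lesssim1$, comparison with Taylor polynomials on intervals of length $\lambda$ gives $\|Z\|_{C^1}\lesssim\lambda^{-(\alpha+3)/2}\|Z\|_{L^2(\varpi)}+\lambda^{k-1}$. Hence $\|Z\|_{C^1}\lesssim\|Z\|_{L^2(\varpi)}^{1-\varepsilon_k}$, with $\varepsilon_k\to0$ as $k\to\infty$.

(ii) Let two maps $X,\tilde X$ be bounded in $C^2[-1,1]$, with derivatives bounded below. Their densities satisfy $\|\rho-\tilde\rho\|_{L^1}\lesssim\|X-\tilde X\|_{C^1}$. The same holds in $L^\infty$ if $X-\tilde X$ is supported in a fixed compact subset of $(-1,1)$. Indeed, a variation $Z$ of $X$ changes the density at the rate $-\partial_x(\rho\,Z\circ X^{-1})$, and $\partial_x\rho$ is integrable, and bounded away from the fronts. Likewise $\|\partial_x\rho_t\|_{L^1}+\|\partial_t\rho_t\|_{L^1}\lesssim1$.

(iii) The densities of smooth maps are uniformly H\"older continuous. So there is $c_0=c_0(m)\in(0,1/2]$ such that $\|\rho-\tilde\rho\|_\infty\lesssim\|\rho-\tilde\rho\|_{L^1}^{c_0}$, both on $\Omega_T$ and at each fixed time.

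(iv) Let $\cS^\lambda$ be the class of functions $(R(t)^2-x^2)_+^\lambda e(t,x)$, with $e$ smooth on $|x|\le R(t)$. The centred density $\mu_t(x)=\rho_t(x_c(t)+x)$ belongs to $\cS^\alpha$, with $e$ bounded below by a positive constant. Also $\nu=\partial_t\mu\in\cS^{\alpha-1}$.

\begin{lemma}\label{lem:osc}
Let $\lambda>-1$, and let $e\in C^J[0,\infty)$ be supported in $[0,y_0]$, with $J>\lambda+3$. For $|z|\ge1$,
\[
\Big|\int_0^\infty y^\lambda e(y)e^{zy}\dd y\Big|\lesssim\|e\|_{C^J}\,|z|^{-\lambda-1}e^{y_0(\re z)_+}.
\]
In each half-plane $\re z\le\Lambda$, the left side equals $\Gamma(\lambda+1)|e(0)||z|^{-\lambda-1}+O(|z|^{-\lambda-2})$.
\end{lemma}

\begin{proof}
Split the integral smoothly at $y=1/|z|$. Bound the inner part directly, and integrate by parts $J$ times in the outer part. For the second claim write $e(y)e^{\Lambda y}=e(0)e^{-y}+y\tilde e(y)$. The first term contributes $\Gamma(\lambda+1)e(0)(\Lambda+1-z)^{-\lambda-1}$. The function $\tilde e$ and its derivatives decay exponentially, so the same splitting bounds the contribution of the second.
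\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}\label{app:inv}

By \eqref{forward} and interpolation, the maps $X$ converge to that of $\theta_*$ in $C^2$ as $r_0\to0$. So there is a time interval $\mathcal T\ni t_0$ on which $|R'|\ge c$ and $|L-L_0|\le(L_0-\ell)/2$, for all $\theta\in\Theta$. For $t\in\mathcal T$ let $P=\widehat{\mu_t}$ and $Q=\widehat{\nu_t}=\partial_tP$. Centring multiplies $\widehat{\rho_t}$ by $e^{-zx_c(t)}$, so it does not change the common zeros in Assumption \ref{ass:nd}.

\emph{Step 1: lower bounds.} A partition of unity gives $P=P_++P_-$, with
\[
P_\pm=e^{\pm Rz}\int_0^\infty y^\alpha e_\pm(t,y)e^{\mp zy}\dd y .
\]
Here $e_\pm$ is smooth, supported in $y\le3R/2$, and $e_\pm(t,0)\ge c$. By Lemma \ref{lem:osc}, for $\re z\ge0$ and large $|z|$ we have $|P_+|\gtrsim|z|^{-\gamma}e^{R\re z}$ and $|P_-|\lesssim|z|^{-\gamma}e^{R\re z/2}$. The roles are reversed for $\re z\le0$. So there is $\Lambda$ such that
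\begin{equation}\label{out}
|P(z)|\gtrsim|z|^{-\gamma}e^{R|\re z|}\qquad\text{for }|\re z|\ge\Lambda .
\end{equation}
In the strip $\Sigma=\{|\re z|\le\Lambda+1\}$, the lemma gives $Q=R'z(P_+-P_-)+O(|z|^{-\gamma})$. Hence $2P_+=P+Q/(R'z)+O(|z|^{-\gamma-1})$, and
\begin{equation}\label{in}
|P(z)|+|Q(z)|\gtrsim(1+|z|)^{-\gamma}\qquad\text{on }\Sigma
\end{equation}
for large $|z|$. On the remaining compact set, \eqref{in} follows from Assumption \ref{ass:nd} after shrinking $\mathcal T$ and $r_0$.

\emph{Step 2: a B\'ezout identity.} Let $\zeta$ be a $C^\infty$ function of $\re z$, equal to $1$ for $|\re z|\le\Lambda$ and to $0$ near $\partial\Sigma$. On $\Sigma$ define
\[
G_1=\frac{\zeta\,\overline P}{|P|^2+|Q|^2}+\frac{1-\zeta}P,\qquad G_2=\frac{\zeta\,\overline Q}{|P|^2+|Q|^2},\qquad G_3=G_1\bar\partial G_2-G_2\bar\partial G_1 .
\]
Then $PG_1+QG_2=1$, and consequently $PG_3=\bar\partial G_2$ and $QG_3=-\bar\partial G_1$. These functions and their first two time derivatives grow at most polynomially, with a degree depending only on $m$. This follows from \eqref{out}, \eqref{in} and $P=\int e^{z(X-x_c)}\varpi\dd y$.

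Let $\beta\in C^\infty(\R)$ equal $0$ for $x\le-\ell/4$ and $1$ for $x\ge\ell/4$. For integrable $u$ supported in $[-R,R]$, put
\[
u^z(x)=e^{-zx}\Big(\int_{-\infty}^xe^{zy}u(y)\dd y-\widehat u(z)\beta(x)\Big).
\]
This function is supported in $[-R,R]$, and $(z-\xi)\widehat{u^z}(\xi)=\widehat u(\xi)-\widehat u(z)\widehat{\beta'}(\xi-z)$. Fix $\xi\in i\R$ and let
\[
\mathcal G(z)=\widehat{\beta'}(\xi-z)\,\widehat\psi(z)\,\big[P(\xi)G_1(z)+Q(\xi)G_2(z)\big].
\]
Then $\mathcal G$ decays rapidly in $\Sigma$, $\mathcal G(\xi)=\widehat\psi(\xi)$, and
\[
\frac{\bar\partial\mathcal G(z)}{z-\xi}=G_3(z)\widehat\psi(z)\big[P(\xi)\widehat{\nu^z}(\xi)-Q(\xi)\widehat{\mu^z}(\xi)\big].
\]
We use the Cauchy--Pompeiu formula, in which $\mathrm d^2z$ is area measure:
\[
\mathcal G(\xi)=\frac1{2\pi i}\oint_{\partial\Sigma}\frac{\mathcal G(z)}{z-\xi}\dd z-\frac1\pi\int_\Sigma\frac{\bar\partial\mathcal G(z)}{z-\xi}\dd^2z .
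\]
On $\partial\Sigma$ we have $G_1=1/P$ and $G_2=0$. Moreover $\widehat{\beta'}(\xi-z)/(z-\xi)$ is the transform of $\beta e^{-zx}$ if $\re z>0$, and of $(\beta-1)e^{-zx}$ if $\re z<0$. The formula therefore says that $\widehat\psi=P\widehat A+Q\widehat B$ on $i\R$, that is,
\begin{equation}\label{bez}
\psi=\mu*A+\nu*B,
\end{equation}
where, with both lines oriented upwards,
\begin{gather*}
A=\beta A_++(1-\beta)A_--\frac1\pi\int_\Sigma G_3\widehat\psi\,\nu^z\dd^2z,\qquad B=\frac1\pi\int_\Sigma G_3\widehat\psi\,\mu^z\dd^2z,\\
A_\pm(x)=\frac1{2\pi i}\int_{\re z=\pm(\Lambda+1)}e^{-zx}\frac{\widehat\psi(z)}{P(z)}\dd z .
\end{gather*}
Since $|\widehat\psi(z)|\lesssim\|\psi\|_{C^p}(1+|z|)^{-p}e^{\ell|\re z|}$, the integrals converge if $p=p(m)$ is large.

\emph{Step 3: behaviour at the fronts.} Moving the lines of integration and using \eqref{out} shows that $A_\pm(x)=0$ for $\pm x>\ell-R$. Since $\ell<2R$ with a uniform margin, $\beta A_++(1-\beta)A_-$ is supported in $|x|\le R-c$.

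If $u\in\cS^\lambda$ with $\lambda>-1$, then $u^z\in\cS^{\lambda+1}$, with bounds that are polynomial in $z\in\Sigma$. Near $x=-R$ this follows from the substitution $y=-R+\tau(x+R)$. Near $x=R$, use $u^z=-\int_x^Re^{z(y-x)}u\dd y$ in the same way. So $\nu^z\in\cS^\alpha$ and $\mu^z\in\cS^{\alpha+1}$. After increasing $p$, we conclude that $A$ and $B$ are supported in $[-R,R]$, and that $A/(R^2-x^2)^\alpha$ and $B/(R^2-x^2)^{\alpha+1}$ are bounded in $C^2_{t,x}$ by $C\|\psi\|_{C^p}$.

\emph{Step 4: averaging in time.} Let $\eta\ge0$ be a $C^\infty$ function with integral one, supported in the interior of $\mathcal T$. Convolve \eqref{bez} with $f$, evaluate at $0$, multiply by $\eta$, and integrate by parts in time, using $f*\nu=\partial_t(f*\mu)$. We obtain
\[
\int f(r)\psi(-r)\dd r=\iint(f*\mu_t)(x)\,\big[\eta A-\partial_t(\eta B)\big](t,-x)\dd x\dd t .
\]
By Step 3 and (iv), the last factor equals $\mu_t(x)\,u(t,x)$, with $\|u\|_{C^1}\lesssim\|\psi\|_{C^p}$. Extend $u$ to $x\in\R$ with the same bound, and set $\Phi(t,x)=\int_0^xu(t,x'-x_c(t))\dd x'$. Applying the construction to $\psi(-\,\cdot)$ gives \eqref{repro}. \qed

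\section{Error estimates with noisy data}\label{app:noise}

We prove Theorem \ref{thm:rate}. Let $K=h^{-1/(s+\gamma+3/2)}$, so that the claimed squared rate is $K^{-2s}=h^2K^{2\gamma+3}$.

Both parts use the following expansion. Let $\mathcal K(y)=y_+^\alpha e(y)$, with $e$ compactly supported and sufficiently differentiable, and let $a\in C_c^\infty$. Taylor's formula for $a$ and Lemma \ref{lem:osc} give, for real $|\xi|\ge1$,
\begin{equation}\label{wkb}
\int a(r+y)e^{i\xi y}\mathcal K(y)\dd y=\sum_{l<J}k_l(\xi)a^{(l)}(r)+O(|\xi|^{-\gamma-J}),\qquad|k_l(\xi)|\lesssim|\xi|^{-\gamma-l},
\end{equation}
where $k_l(\xi)=\frac1{l!}\int y^le^{i\xi y}\mathcal K(y)\dd y$. The expansion may be differentiated in $r$. If $e(0)>0$, then $|k_0(\xi)|\gtrsim|\xi|^{-\gamma}$ for $|\xi|$ larger than some $\xi_0$.

\subsection{The upper bound}

Choose $\varepsilon_0>0$ and $\chi\in C_c^\infty(3\varepsilon_0,L_0-3\varepsilon_0)$ with $\chi=1$ on $I$. Apply Appendix \ref{app:inv} with $\ell=L_0-\varepsilon_0$, and keep its cutoff $\eta$. Let $\tilde\rho$ and $\tilde\phi$ be the true solution and kernel.

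Write $\langle u\rangle_0$ and $\langle u\rangle_1$ for the sums $2h^2\sum u(t_i,x_j)$ over even and odd $i$. Summing first in $x$ and then in $t$ gives, for either sum,
\begin{equation}\label{quad}
\Big|\langle u\rangle-\iint u\Big|\lesssim h\sup_t\big(\|u\|_{L^\infty_x}+\|\partial_xu\|_{L^1_x}+\|\partial_tu\|_{L^1_x}\big).
\end{equation}

\emph{Step 1: a first fit.} We use the minimum distance method of Yatracos \cite{Yat}. Let $\varepsilon=h^{s/(s+1)}$. By \cite{BS}, $\Theta$ contains an $\varepsilon^2$-net with at most $\exp(C\varepsilon^{-2/s})$ elements, for the supremum norms of $\phi$ on $[-2D,2D]$ and of $X_0$. By \eqref{forward}, (i) and (ii), one of its solutions $\rho'$ satisfies $\|\rho'-\tilde\rho\|_{L^1(\Omega_T)}\lesssim\varepsilon$.

Let $\mathcal U$ be the set of signs of differences of two solutions in the net. Choose the element of the net, with solution $\rho$ and kernel $\phi$, that minimizes $\max_{u\in\mathcal U}|\langle(Y-\rho)u\rangle_0|$. Testing with the sign of $\rho-\rho'$ gives
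\[
\langle|\rho-\rho'|\rangle_0\le2\langle|\tilde\rho-\rho'|\rangle_0+2\max_{u\in\mathcal U}|\langle\epsilon u\rangle_0| .
\]
Each $\langle\epsilon u\rangle_0$ is a centred Gaussian variable with variance $O(h^2)$. With \eqref{quad} and (ii), the error $\delta=\|\tilde\rho-\rho\|_{L^1(\Omega_T)}$ satisfies
\begin{equation}\label{pilot}
(\E\delta^4)^{1/4}\lesssim\varepsilon+h+h\varepsilon^{-1/s}\lesssim h^{s/(s+1)}\le K^{-s}.
\end{equation}

\emph{Step 2: test functions that follow a front.} Condition on the data with even $i$. Let $f=\tilde\phi-\phi$ and $v=\tilde\rho-\rho$. We shall estimate the Fourier coefficients $c_\xi=\int f\chi e^{i\xi r}\dd r$, for $\xi\in\frac{2\pi}\ell\mathbb Z$. Average the fitted solution in the frame of its left front:
\[
\mathcal K(y)=\int\eta(t)\rho_t(x_-(t)+y)\dd t=y_+^\alpha\int\eta(t)\,(L(t)-y)_+^\alpha\,e(t,y)\dd t .
\]
Since $|L'|\ge c$, we may take $L(t)-y$ as the variable of integration. This shows that the last integral is smooth in $y\ge0$. It has compact support and is bounded below at $y=0$. So \eqref{wkb} applies, with $J=p+1$.

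For $|\xi|\ge\xi_0$, let $\sum d_l\tau^l$ be the reciprocal of the power series $\sum_{l<J}k_l(\xi)\tau^l$, so that $|d_l|\lesssim|\xi|^{\gamma-l}$. Put $a_\xi=\sum_{l<J}d_l\chi^{(l)}$. All derivatives of $a_\xi$ are $O(|\xi|^\gamma)$, and the left side of \eqref{wkb} for $a=a_\xi$ is $\chi+O(|\xi|^{-p-1})$ in $C^p$. Define $\Phi_\xi$ by $\Phi_\xi(t,-D)=0$ and
\[
\partial_x\Phi_\xi=\eta(t)\,a_\xi(x-x_-(t))\,e^{i\xi(x-x_-(t))}/\rho .
\]
On the support of this function $\rho$ is smooth and bounded below. Moreover, if $x$ lies in that support and $x'\in\supp\rho_t$, then $|x-x'|\le\ell-\varepsilon_0$. By Fubini's theorem,
\[
\iint\rho(f*\rho)\partial_x\Phi_\xi=\int f(r)e^{i\xi r}\int a_\xi(r+y)e^{i\xi y}\mathcal K(y)\dd y\dd r=c_\xi+\int f\psi_\xi ,
\]
where $\psi_\xi\in C_c^p(-\ell,\ell)$ and $\|\psi_\xi\|_{C^p}\lesssim|\xi|^{-1}$. By \eqref{lip}, the last term is $O(\delta/|\xi|)$.

\emph{Step 3: linearization.} Insert $\Phi_\xi$ into \eqref{diff}, and let
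\[
\Xi_\xi=\partial_t\Phi_\xi+\kappa m\rho^{m-1}\partial_x^2\Phi_\xi-(V'+\phi*\rho)\partial_x\Phi_\xi .
\]
This function is known from the first fit, and $\|\Xi_\xi\|_\infty\lesssim|\xi|^{\gamma+1}$, $\|\Xi_\xi\|_{C^1}\lesssim|\xi|^{\gamma+2}$.

The last term of \eqref{diff} is $O(\delta/|\xi|)$, by repeated integration by parts against the smooth function $\tilde\phi*v$. On the support of $\partial_x\Phi_\xi$ we have $\tilde\rho^m-\rho^m=m\rho^{m-1}v+O(v^2)$. There we also have $\tilde\phi*\tilde\rho-\phi*\rho=\tilde\phi*v+f*\rho=O(\delta^{c_0})$, by (iii) and \eqref{holder}. Therefore
\[
c_\xi=\iint v\,\Xi_\xi+O\big(\delta/|\xi|+|\xi|^{\gamma+1}\delta^{1+c_0}\big).
\]

\emph{Step 4: the estimator.} Put $c_\xi^N=\langle(Y-\rho)\Xi_\xi\rangle_1$ and
\[
\phi_N(r)=\phi(r)+\frac1\ell\re\sum_{\xi_0\le|\xi|\le K}c_\xi^Ne^{-i\xi r}.
\]
The noise in $c_\xi^N$ has conditional variance $O(h^2|\xi|^{2\gamma+2})$. By \eqref{quad}, (ii) and (iii), the quadrature error for $v\,\Xi_\xi$ is $O(h|\xi|^{\gamma+1}(1+K\delta^{c_0}))$. Hence
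\[
\E|c_\xi^N-c_\xi|^2\lesssim\xi^{-2}\E\delta^2+K^{2\gamma+2}\big(h^2+h^2K^2\E\delta^{2c_0}+\E\delta^{2+2c_0}\big).
\]
By \eqref{pilot}, the bracket is $O(h^2)$ as soon as $c_0s\ge1$. For $|\xi|<\xi_0$, \eqref{lip} gives $|c_\xi|\lesssim\delta$. Since $\chi f$ is bounded in $H^s$, $\sum_{|\xi|>K}|c_\xi|^2\lesssim K^{-2s}$. Parseval's identity now gives
\[
\E\|\phi_N-\tilde\phi\|_{L^2(I)}^2\lesssim\E\delta^2+h^2K^{2\gamma+3}+K^{-2s}\lesssim K^{-2s}.
\]
This proves (a). \qed

\subsection{The lower bound}

Here $X$ and $\rho$ denote the $C^\infty$ solution for $\theta_*$. Choose $\chi\in C_c^\infty$ supported in $I\cap(0,\min_tL(t))$ and equal to $1$ on an interval $I'$ of length $\lambda$. For $\xi\in\frac{2\pi}\lambda\mathbb Z\cap[K,2K]$ let $f_\xi(r)=\chi(|r|)\sin(\xi r)$. For a vector $\mathbf v=(v_\xi)$ of zeros and ones, set
\[
\phi_{\mathbf v}=\phi_*+\varepsilon\sum_\xi v_\xi f_\xi,\qquad\varepsilon=c_1K^{-s-1/2},
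\]
where $c_1\le1$ will be chosen small. The implicit constants below do not depend on $c_1$. The $f_\xi$ are orthogonal on $I'$, and $\|\phi_{\mathbf v}-\phi_*\|_{H^s}\lesssim c_1$.

\emph{Step 1: the linear response.} Let $x\in[x_-,x_+]$. In $(f_\xi*\rho_t)(x)$, the part of $f_\xi$ on $r>0$ stays away from the right front. It contributes a combination of the two terms
\[
e^{\pm i\xi(x-x_-)}\int_0^\infty\chi(x-x_--y)\,e^{\mp i\xi y}\rho_t(x_-+y)\dd y .
\]
We may cut off $\rho_t$ near $x_+$ and apply \eqref{wkb} with $J=s$. The coefficients $k_l$ now depend on $t$, and their time derivatives obey the same bounds. The part on $r<0$ is symmetric. Thus, up to $O(\xi^{-s})$ in the supremum norm, $(f_\xi*\rho_t)(X(t,y))$ is a sum of four terms $a\,e^{i\xi S}$, with phases $S=\pm(X-x_-)$ and $S=\pm(X-x_+)$. The amplitudes $a(t,y)$ are supported in $|y|\le1-c$, and all their derivatives are $O(\xi^{-\gamma})$.

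Let $\mathcal A$ be the linearization of $\cN(\cdot,\phi_*)$ at $X$. Its second order part is $-q\,\partial_y^2$, where $q=m\kappa'\omega(\partial_yX)^{-m-1}$ is bounded below for $|y|\le1-c$. Also $|\partial_yS|=\partial_yX\ge c$. So
\[
\mathcal A\Big(\frac{a\,e^{i\xi S}}{\xi^2q\,(\partial_yS)^2}\Big)=(a+\xi^{-1}\tilde a)\,e^{i\xi S}+O(\xi^{-s}),
\]
where $\tilde a$ has the same support and the same type of bounds as $a$. The error is the integral term of $\mathcal A$, which is small by integration by parts. Iterating $s$ times and taking real parts gives $Z_\xi$, supported in $|y|\le1-c$, with
\begin{equation}\label{corr}
\mathcal AZ_\xi+(f_\xi*\rho)(X)=O(\xi^{-s}),\qquad\|Z_\xi\|_{C^l}\lesssim\xi^{\,l-\gamma-2}\quad\text{for each }l .
\end{equation}

\emph{Step 2: the nonlinear solutions.} Let $X_{\mathbf v}^\circ=X+\varepsilon\sum v_\xi Z_\xi$, with density $\rho_{\mathbf v}^\circ$, and let $\theta_{\mathbf v}=(\phi_{\mathbf v},X_{\mathbf v}^\circ(0))$. By \eqref{corr}, $\|X_{\mathbf v}^\circ-X\|_{C^s}\to0$ as $K\to\infty$. So $\theta_{\mathbf v}\in\Theta$ if $c_1$ is small and $K$ is large. Let $\rho_{\mathbf v}$ be the corresponding solution.

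We have $\|X_{\mathbf v}^\circ-X\|_{C^2}\lesssim\varepsilon K$ and $\|\phi_{\mathbf v}-\phi_*\|_{C^1}\lesssim\varepsilon K^2$. Taylor expansion and \eqref{corr} give
\[
\|\cN(X_{\mathbf v}^\circ,\phi_{\mathbf v})\|_\infty\lesssim\varepsilon K^{1-s}+\varepsilon^2K^3\lesssim K^{2-2s}.
\]
By \eqref{forward} and (i)--(iii), at every time
\[
\|\rho_{\mathbf v}-\rho_{\mathbf v}^\circ\|_{L^2}^2\lesssim\|\rho_{\mathbf v}-\rho_{\mathbf v}^\circ\|_{L^1}^{1+c_0}\lesssim K^{(2-2s)(1-\varepsilon_k)(1+c_0)}.
\]
Fix $k=k(m)$ with $(1-\varepsilon_k)(1+c_0)>1$. For $s\ge s_0(m)$ the right side is $o(K^{-2s-2\gamma-3})=o(h^2)$.

\emph{Step 3: testing.} Let $\mathbf v$ and $\mathbf v'$ differ in one entry. By (ii) and \eqref{corr}, $\|\rho_{\mathbf v}^\circ-\rho_{\mathbf v'}^\circ\|_\infty\lesssim\varepsilon K^{-\gamma-1}=c_1h$. Since the offset is uniform, the Kullback--Leibler divergence between the two laws of $(\vartheta,Y)$ is
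\[
\frac1{2\sigma^2h}\sum_i\|\rho_{\mathbf v}(t_i)-\rho_{\mathbf v'}(t_i)\|_{L^2}^2\lesssim c_1^2+o(1).
\]
Fix $c_1$ so that this is at most $1/2$ for large $N$. Then every test between $\mathbf v$ and $\mathbf v'$ has total error probability at least $1/2$. There are $\asymp K$ entries, and each changes the kernel by one of a family of orthogonal functions with squared norm $\varepsilon^2\lambda/2$ in $L^2(I')$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives, for every estimator,
\[
\max_{\mathbf v}\E_{\theta_{\mathbf v}}\|\phi_N-\phi_{\mathbf v}\|_{L^2(I')}^2\gtrsim K\varepsilon^2=c_1^2K^{-2s}.
\]
This proves (b). \qed

\end{document}
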